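# Periodic versus Aperiodic Spacing of Design Steps in One-Shot Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

One-shot methods interleave a state solver with contraction factor $\rho<1$, its adjoint, and a preconditioned design step. Griewank asked how the design steps should be spaced and what convergence rate can then be reached. We study the local rate for a constant preconditioner and a bounded number of solver steps per design step.

Periodic spacings cannot keep pace with the solver. For each of them we construct convex quadratic problems, with one design variable and condition number at most 2, on which every positive preconditioner leaves a retardation of order at least $1/(1-\rho)$ as $\rho\to1$. This order is sharp.

In contrast, there is one fixed aperiodic spacing, with one or two solver steps per design step, whose retardation is $\mathcal O(\kappa\ln^4(2/(1-\rho)))$ on every smooth finite dimensional problem satisfying second order sufficiency. Here $\kappa$ is a condition number and the preconditioner is a suitable multiple of the reduced Hessian. The spacing depends neither on the problem nor on $\rho$.

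**Keywords:** One-shot optimization, Adjoint iteration, Retardation factor, Resonance, R-linear convergence

## 1 Introduction

We consider the design problem

$$\mathbf{Min}\ f(y,u)\quad\text{s.t.}\quad y=G(y,u),\qquad y\in\mathbb R^n,\ u\in\mathbb R^m ,$$

where $f$ and the iteration function $G$ are twice continuously differentiable. Following Griewank [7], we put $N(y,\bar y,u)=\bar y\,G(y,u)+f(y,u)$ and use the three steps

$$\mathbf{normal}:\ y\leftarrow G(y,u),\qquad \mathbf{adjoint}:\ \bar y\leftarrow N_y(y,\bar y,u),\qquad \mathbf{optim}:\ u\leftarrow u-H_*^{-1}N_u(y,\bar y,u)^T .$$

The preconditioner $H_*\succ0$ is constant. In the coupled step $[\mathbf{normal},\mathbf{adjoint}]$ both updates use the same old argument. A *spacing* is a sequence of integers $s_k\ge0$, $r_k\ge1$, which defines cycle $k=0,1,\dots$ as

$$\mathbf{optim}\to[\mathbf{normal}]^{s_k}\to[\mathbf{normal},\mathbf{adjoint}]^{r_k}. \tag{1}$$

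Constant spacings give the general multi-step scheme (21) of [7].

All derivatives below are taken at a KKT point, and vector and matrix norms are Euclidean. We assume throughout that

$$\|G_y\|\le\rho=1-\delta<1,\qquad H(1)\equiv[Z^T,I]\,N_{xx}\,[Z^T,I]^T\succ0, \tag{2}$$

where $x=(y,u)$ and $Z=(I-G_y)^{-1}G_u$. Conditioning is measured by

$$\kappa\equiv\max\Big\{1,\ \|N_{yy}\|\,\|ZH(1)^{-1/2}\|^2,\ \|N_{yu}H(1)^{-1/2}\|\,\|ZH(1)^{-1/2}\|\Big\}.$$

This number is invariant under linear transformations of the design space. If $N_{xx}\succ0$, it is at most the condition number of $N_{xx}$, because $H(1)\succeq\lambda_{\min}(N_{xx})(Z^TZ+I)$.

With $J_k$ the Jacobian of cycle $k$, the R-factor per cycle is

$$\sigma\equiv\limsup_k\|J_{k-1}\cdots J_0\|^{1/k}.$$

We call $(1-\rho)/(1-\sigma)$ the *retardation*, and take it to be infinite if $\sigma\ge1$. For slow solvers and cycles of bounded length it measures, up to a constant, the asymptotic cost of an optimization in units of simulations.

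In the outlook of [7], Griewank asks for the relation between $\rho$ and the best rate of a multi-step scheme when complex eigenvalues are allowed. We show that the worst case is $1-\sigma\asymp\delta^2$ for every fixed constant or periodic spacing, even with the best preconditioner (Propositions 1 and 2). Our main result is that this barrier comes from periodicity and not from the shortness of the cycles. One fixed sequence with $r_k=1$ and $s_k\in\{0,1\}$ achieves

$$1-\sigma\ \ge\ \text{const}\cdot\frac{\delta}{\kappa\,\ln^4(2/\delta)}$$

on all problems satisfying (2), with $H_*$ a suitable multiple of $H(1)$ (Proposition 5).

### Related Concepts

Bounded retardation was set as a goal by Gauger et al. [6]. Their approach, like that of Hamdi and Griewank [9], chooses $H_*$ to obtain descent on a doubly augmented Lagrangian. Bock et al. [1] show by linear examples that contraction of the solver says little about contraction of a one-step method.

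The closest work on spacing is by Bosse, Lehmann and Griewank [4], who bound the spectral radius of a multi-step cycle and adapt its length to estimated problem parameters. Our cycles are not allowed to grow with $1/\delta$. Bonazzoli, Haddar and Vu [2, 3] treat a fixed number of coupled steps on linear inverse problems. They control complex eigenvalues and prove convergence for step sizes of order $\delta^4/(\|N_{yy}\|\|G_u\|^2)$. Since $\|Z\|\le\|G_u\|/\delta$, our Proposition 1 is an estimate of the same type, and it serves only as a baseline. We know of no earlier lower bound covering all periodic spacings and preconditioners, and of no earlier gain from aperiodic spacing.

The resonance behind our lower bound is related to the Jordan blocks that cause the time-lag of adjoints [8]. Suppressing aliasing by random timing is an old idea in signal processing [11], and the averaging effect of irregular paths is studied in [5]. Proposition 3 is a discrete version, at the critical exponents, of Lê's stochastic sewing lemma [10]. We prove it in full, following his use of the Doob decomposition.

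## 2 The Linearized Cycle in Residual Form

Abbreviate $A=G_y$, $B=G_u$, $Q=N_{yy}$, $S=N_{yu}$ and $C=QZ+S$. From now on $y,w,u$ denote the errors in $y,\bar y^T,u$. The linearized steps are

$$y\leftarrow Ay+Bu,\qquad w\leftarrow A^Tw+Qy+Su,\qquad u\leftarrow u-H_*^{-1}g,$$

with $g=B^Tw+S^Ty+N_{uu}u$. We replace $y$ and $w$ by the infeasibility and the adjoint residual,

$$e\equiv y-Zu,\qquad v\equiv(I-A^T)w-Qy-Su .$$

Since $B=(I-A)Z$, substitution gives $g=H(1)u+Z^Tv+C^Te$ and

$$\begin{aligned}
\mathbf{normal}:&\quad (e,v)\leftarrow\big(Ae,\ v+Q(I-A)e\big),\\
[\mathbf{normal},\mathbf{adjoint}]:&\quad (e,v)\leftarrow\big(Ae,\ A^Tv+Q(I-A)e\big),\\
\mathbf{optim}:&\quad (u,e,v)\leftarrow(u+\Delta u,\ e-Z\Delta u,\ v-S\Delta u),\qquad \Delta u=-H_*^{-1}g .
\end{aligned}\tag{3}$$

In all upper bounds we take $H_*=H(1)/\alpha$ with a scalar $\alpha>0$. After transforming the design space and multiplying $y$ by a scalar, we may then assume

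$$H(1)=I,\qquad \Delta u=-\alpha g,\qquad \|Z\|\le1,\qquad \|Q\|,\|S\|\le\kappa,\qquad\|C\|\le2\kappa. \tag{4}$$

**Proposition 1.** *If $s_k+r_k\le\ell$ for all $k$, and $H_*=H(1)/\alpha$ with $0<\alpha\le\delta^2/(64\ell\kappa)$, then $\sigma\le1-\alpha/2$.*

**Proof.** Put $\theta=\delta/(16\ell\kappa)$ and $\omega=\theta\|v\|+\|e\|/4$, so that $\|g-u\|\le\omega/\theta$. The design step increases $\omega$ by at most $\alpha\|g\|/2$. The remaining steps of the cycle turn $\|e\|$ into at most $\rho\|e\|$, and $\|v\|$ into at most $\rho\|v\|+2\ell\kappa\|e\|$. They therefore multiply $\omega$ by at most $1-\delta/2$. After the cycle, $\|u\|+\omega$ is thus at most

$$\Big(1-\frac\alpha2\Big)\|u\|+\Big(1-\frac\delta2+\frac{3\alpha}{2\theta}\Big)\omega\ \le\ \Big(1-\frac\alpha2\Big)(\|u\|+\omega),$$

where we used $\alpha\le\theta\delta/4$. ∎

## 3 Necessary Retardation for Periodic Spacings

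The next result shows that the power $\delta^2$ cannot be improved by any periodic spacing. The idea is to choose a state mode and an adjoint mode that turn by the same angle during one period. The design step closes a feedback loop between them, which splits their common eigenvalue by the square root of the step size.

**Proposition 2.** *For every periodic spacing there are an orthogonal matrix $U$, a vector $B$, a symmetric matrix $Q$ with spectrum in $[2/3,4/3]$, and a constant $K$ with the following property. For all $\rho\in(0,1)$, the problem*

$$G(y,u)=\rho\,Uy+Bu,\qquad f(y,u)=\tfrac12\big(y^TQy+u^2\big),\qquad u\in\mathbb R,$$

*has $\kappa\le2$, and every $H_*>0$ gives $\sigma\ge1-K(1-\rho)^2$.*

**Proof.** The bound on $\kappa$ follows from $N_{xx}=\operatorname{diag}(Q,1)$. Let $P$ be the period, and put

$$a=\sum_{k<P}(s_k+r_k),\qquad b_k=r_0+\dots+r_{k-1},\qquad b=b_P .$$

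Then $\sigma^P$ is the spectral radius of the period matrix $J_{P-1}\cdots J_0$.

Write $\tau=1/H_*$, $B=\varepsilon h$ and $t=\varepsilon\sqrt\tau$, where $\varepsilon>0$ will be fixed last. In the variables $\tilde y=y/t$ and $\tilde u=u/(\tau\varepsilon)$, the steps read

$$\tilde y\leftarrow\rho U\tilde y+t\,h\tilde u,\qquad w\leftarrow\rho U^Tw+t\,Q\tilde y,\qquad \tilde u\leftarrow(1-\tau)\tilde u-h^Tw. \tag{5}$$

Their period matrix $M(\rho,\tau,t)$ is polynomial in its arguments.

*One resonant block.* Let $|\zeta|=1$, with $\zeta$ not a root of unity, and set

$$\mu=\zeta^b,\qquad\nu=\zeta^a,\qquad\lambda=\mu^a=\nu^b .$$

Let $U$ be real orthogonal, with the distinct numbers among $\mu,\bar\mu,\nu,\bar\nu$ as its eigenvalues, each simple. Take unit vectors with $U\varphi=\mu\varphi$ and $U^T\psi=\nu\psi$. They are orthogonal because $\mu\ne\bar\nu$. Choose a real unit vector $h$ orthogonal to neither, and set $Q=I-\chi hh^T/3$ with a sign $\chi=\pm1$.

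The matrix $M(1,\tau,0)$ is block triangular, with diagonal blocks $U^a$, $(U^T)^b$ and $(1-\tau)^P$. The nonreal number $\lambda$ is an eigenvalue of multiplicity exactly two. It has the left eigenvectors $(\varphi^*,0,0)$ and $(0,\psi^*,0)$, and the dual right eigenvectors $(\varphi,0,0)$ and $(0,\psi,-c_{-1}h^T\psi)$. Here the $c_k$ solve

$$c_k=(1-\tau)c_{k-1}+\nu^{b_k}\quad(0\le k<P),\qquad c_{P-1}=\lambda c_{-1}. \tag{6}$$

Along the second eigenvector, the design during cycle $k$ is $\tilde u=-c_kh^T\psi$.

Suppose the $i$-th solver step of the period lies in cycle $k(i)$, and the $j$-th coupled step is solver step number $i(j)$. Collecting the terms of first order in $t$ in (5), we find that the compression of $\partial_tM(1,\tau,0)$ by these eigenvectors is

$$\begin{bmatrix}0&-(\varphi^*h)(h^T\psi)F_1\\ -\frac\chi3(\psi^*h)(h^T\varphi)F_2&0\end{bmatrix},\qquad F_1=\sum_{i=1}^a\mu^{a-i}c_{k(i)},\quad F_2=\sum_{j=1}^b\nu^{b-j}\mu^{i(j)-1}. \tag{7}$$

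Its eigenvalues are $\pm\lambda\sqrt{c\chi F}$, where $F=F_1F_2/\lambda^2$ and $c=|h^T\varphi|^2|h^T\psi|^2/3>0$.

For each fixed $\tau$, the function $F$ is rational in $\zeta$ and does not vanish identically. To see this, let $\zeta\to+\infty$ along the real axis. Since $0=b_0<\dots<b_{P-1}<b$, (6) gives $c_{-1}\to0$ and $c_k=\nu^{b_k}(1+o(1))$ for $k\ge0$. All terms of $F_1$ and $F_2$ are therefore eventually positive.

*All $\tau\le3$ at once.* For each $\tau\in[0,3]$ we can thus find $\zeta$ and $\chi$ as above with

$$\chi F(\zeta,\tau)\notin(-\infty,0]. \tag{8}$$

This condition is open in $(\zeta,\tau)$. By compactness, $[0,3]$ is covered by finitely many closed intervals, on each of which (8) holds for one sign and a whole arc of values $\zeta$.

Pick one value from each arc so that the chosen values are multiplicatively independent. This excludes only a null set. Let $U$ and $Q$ be the direct sums of the corresponding blocks, and stack the vectors $h$. Each block's $\lambda$ is still exactly a double eigenvalue, with the same matrix (7).

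Fix one of the intervals. The spectral projector of $M(\rho,\tau,t)$ for the two eigenvalues near $\lambda$ depends smoothly on the parameters. On its range, $M$ is represented by $\lambda I$ plus $t$ times (7) plus $\mathcal O(t^2+\delta)$, uniformly in $\tau$. The two eigenvalues are therefore

$$\lambda\big(1\pm t\sqrt{c\chi F}+o(t)\big)\qquad\text{as } t+\delta/t\to0,$$

again uniformly. By (8), the real part of the square root is bounded away from zero. Hence there is $t_0>0$ such that

$$\sigma>1\qquad\text{whenever }\tau\le3\text{ and }\delta/t_0\le t\le t_0. \tag{9}$$

*Large $\tau$.* In the unscaled variables, the period matrix is polynomial in $(\rho,\varepsilon,\tau)$, of degree at most $P$ in $\tau$. After division by $(1-\tau)^P$, it extends continuously to $(\rho,\varepsilon,1/\tau)\in[0,1]^2\times[0,1/3]$. For $\varepsilon=0$ the quotient has the eigenvalue 1. We can therefore fix $\varepsilon\le t_0/\sqrt3$ so small that $\sigma^P\ge\frac34(\tau-1)^P>1$ for all $\tau\ge3$ and all $\rho$.

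*Small $\tau$.* In view of (9), only $\tau<\delta^2/(\varepsilon t_0)^2$ remains. At $\tau=0$ the unscaled period matrix has the eigenvalue 1. It is simple for all $\rho\in[0,1]$, since $U^a$ and $U^b$ have no real eigenvalues. It therefore moves by $\mathcal O(\tau)$, uniformly in $\rho$. This gives $\sigma\ge1-K\delta^2$ for small $\delta$, and enlarging $K$ covers all other $\delta$. ∎

## 4 An Aperiodic Spacing with Polylogarithmic Retardation

To avoid resonance, the state iteration must drift out of phase with the adjoint iteration. A slowly rotating mode notices only large shifts, so we need fluctuations on every time scale. We obtain them by reserving a sparse set of cycles for each scale.

### The Spacing

For $i\ge1$, let $q_i$ be the power of two in $[2i^2,4i^2)$. Choose pairwise disjoint residue classes of nonnegative integers, the $i$-th one modulo $q_i$. This can be done greedily: the earlier classes are unions of classes modulo $q_i$, and their total density is less than $\sum_i1/(2i^2)<1$. Cut the $i$-th class into *packets* of $2^i$ consecutive members.

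For each packet $\mathcal P$, draw $\xi_{\mathcal P}$ uniformly from $\{0,\dots,|\mathcal P|\}$, independently of the other packets. Then set

$$r_k=1,\qquad s_k=\begin{cases}1&\text{if $k$ is among the first $\xi_{\mathcal P}$ members of a packet $\mathcal P$},\\0&\text{otherwise.}\end{cases} \tag{10}$$

We also admit the empty packet, with $\xi_\emptyset=0$.

Any $2^l-1$ consecutive indices contain a packet with

$$|\mathcal P|+1\ \ge\ \frac{2^l}{16(l+1)^2}.$$

For $2^l\le16$ the empty packet will do. Otherwise take the largest $i$ with $8i^22^i\le2^l-1$. The interval contains $2^{i+1}$ consecutive members of the $i$-th class, and hence a whole packet. Maximality gives $16(i+1)^22^i\ge2^l$, and $i\le l$.

For $|\zeta|=1$ we have $|\mathbb E\zeta^{\pm\xi_{\mathcal P}}|\le1$, while the geometric sum gives $|1-\zeta|\,|\mathbb E\zeta^{\pm\xi_{\mathcal P}}|\le2/(|\mathcal P|+1)$. The packet just found therefore satisfies

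$$\max_{|\zeta|=1}\ |1-\zeta|^{1/2}\,\big|\mathbb E\,\zeta^{\pm\xi_{\mathcal P}}\big|\ \le\ 6(l+1)2^{-l/2}. \tag{11}$$

### Cancellation in Sums

We call a quantity *known at time $k$* if it depends only on $s_0,\dots,s_{k-1}$. We write $\mathbb E_k$ for the expectation conditioned on these values, and $|||x|||=(\mathbb E\|x\|^2)^{1/2}$. Put

$$L=\lceil2/\delta\rceil,\qquad\gamma_l=18(l+1)2^{-l/2},\qquad\beta=4\sum_{1\le2^l\le L}2^{l/2}\gamma_l .$$

Thus $72\le\beta\le72(1+\log_2L)^2$.

**Proposition 3.** *Let $0<t-j\le L$. For $j\le i\le k<t$, let the vectors $x_k$ and matrices $R_{k,i}$ be known at time $k$, with $R_{k,k}=I$ and $R_{k,i}R_{i,i'}=R_{k,i'}$. Let $T_k$ be linear maps into a Hilbert space, known at time $k+1$. Suppose that almost surely*

$$\|T_k\|\le\gamma_0,\qquad\|\mathbb E_i[T_kR_{k,i}]\|\le\gamma_l\quad\text{whenever }k-i=2^l-1,$$

*and that, for some constant $M$,*

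$$|||x_k|||\le M,\qquad|||x_k-R_{k,i}x_i|||\le M\sqrt{(k-i)/L}.$$

*Then $|||\sum_{k=j}^{t-1}T_kx_k|||\le\beta M\sqrt{t-j}$.*

**Proof.** Let $d=t-j$. For $2^l\le k-j+1$, define the prediction

$$m_{l,k}=\mathbb E_i[T_kR_{k,i}]\,x_i,\qquad i=k+1-2^l,$$

which satisfies $|||m_{l,k}|||\le\gamma_lM$. We write $T_kx_k$ as the sum of $T_kx_k-m_{0,k}$, the differences $m_{l,k}-m_{l+1,k}$, and the last defined prediction. We then sum each kind of term over $k$.

The terms $T_kx_k-m_{0,k}$ are martingale differences, so their sum has norm at most $\gamma_0M\sqrt d$.

A given level $l$ is the last one for at most $2^l\le d$ indices $k$. These predictions contribute at most $2^l\gamma_lM\le2^{l/2}\gamma_lM\sqrt d$.

For the differences, put $i'=i-2^l$. The tower property gives

$$m_{l,k}-m_{l+1,k}=\big(m_{l,k}-\mathbb E_{i'}m_{l,k}\big)+\mathbb E_{i'}\Big[\mathbb E_i[T_kR_{k,i}]\,(x_i-R_{i,i'}x_{i'})\Big].$$

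The first terms have norm at most $\gamma_lM$, and they are orthogonal within each residue class of $k$ modulo $2^l$. By Cauchy–Schwarz over the classes, their sum has norm at most $2^{l/2}\gamma_lM\sqrt d$. The second terms each have norm at most $\gamma_lM\sqrt{2^l/L}$, so their sum obeys the same bound because $d\le L$.

Altogether we obtain $(\gamma_0+3\sum_l2^{l/2}\gamma_l)M\sqrt d\le\beta M\sqrt d$. ∎

### Convergence in the Mean

The estimate (11) needs a factor $|1-\zeta|^{1/2}$. The coupling from $e$ to $v$ in (3) contains the factor $I-A$, whereas the feedback from $v$ to $e$ contains none. We therefore measure $e$ through $(I-A)^{1/2}$, which gives each direction one half.

We use Sz.-Nagy's dilation theorem [12]: if $\|A\|\le1$, there is a unitary $V$ on a Hilbert space containing $\mathbb C^n$ such that $A^k=\Pi V^k|_{\mathbb C^n}$ for all $k\ge0$. Here $\Pi$ is the orthogonal projection onto $\mathbb C^n$.

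Define $\Lambda=(I-A)^{1/2}$ and $(I-V)^{1/2}$ by the binomial series, whose coefficients are absolutely summable. Then

$$A^k\Lambda=\Pi V^k(I-V)^{1/2}|_{\mathbb C^n},\qquad\|\Lambda\|\le\sqrt2,\qquad\|\Lambda^{-1}\|\le\delta^{-1/2}. \tag{12}$$

The last bound holds because $(1-\zeta)^{-1/2}$ has positive Taylor coefficients.

**Proposition 4.** *Use the spacing (10) and $H_*=H(1)/\alpha$ with $0<\alpha\le1/(256\,\kappa\beta^2L)$. Then there is a constant $\Gamma$, depending on the problem, such that*

$$\mathbb E_j\|J_{k-1}\cdots J_j\|\le\Gamma\,(1-\alpha/2)^{k-j}\qquad\text{for all }k>j\ge0.$$

**Proof.** We condition on the spacing before an arbitrary starting time and start there from a deterministic vector. This conditioning does not affect the later expectations $\mathbb E_i$. Assume (4), and let $u_k,v_k,e_k$ be the values at the start of cycle $k$.

*The recursion.* With $X(0)=Q$ and $X(1)=A^TQ+QA$, (3) gives

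$$\begin{aligned}
u_{k+1}&=u_k-\alpha g_k,\\
e_{k+1}&=A^{1+s_k}(e_k+\alpha Zg_k),\\
v_{k+1}&=A^T(v_k+\alpha Sg_k)+X(s_k)(I-A)(e_k+\alpha Zg_k).
\end{aligned}$$

Set

$$z_k=(u_k,v_k,\kappa e_k),\qquad p_k=\kappa\beta\sqrt L\,\Lambda e_k,\qquad\varepsilon=\alpha\kappa\beta^2L\le1/256 .$$

By (12), $\kappa\|e_k\|\le\|p_k\|$. Also $g_k=Fz_k$, where $F=[I,Z^T,C^T/\kappa]$ has norm at most 3. Using $A^{1+s}-I=-(I+sA)\Lambda^2$ for $s\in\{0,1\}$, we obtain

$$z_{k+1}=\mathcal Az_k+\frac1{\beta\sqrt L}\,Y(s_k)\Lambda p_k+\alpha\kappa\,W(s_k)Fz_k, \tag{13}$$

$$p_{k+1}=A^{1+s_k}\Big(p_k+\frac{\varepsilon}{\beta\sqrt L}\,\Lambda ZFz_k\Big). \tag{14}$$

Here $\mathcal A=\operatorname{diag}(I,A^T,I)$ and

$$Y(s)=\begin{bmatrix}0\\X(s)/\kappa\\-(I+sA)\end{bmatrix},\qquad W(s)=\begin{bmatrix}-I/\kappa\\ \big(A^TS+X(s)(I-A)Z\big)/\kappa\\A^{1+s}Z\end{bmatrix}.$$

By (4), $\|Y(s)\|\le3$ and $\|W(s)F\|\le3\sqrt{27}\le16$.

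*Deviation from the free motion.* Let $a_k=\sum_{i<k}(1+s_i)$ count the solver steps, and fix a window $[j,j+L]$. Let $D_z$ and $D_p$ be the least constants such that, for all $i\le t$ in the window,

$$|||z_t-\mathcal A^{t-i}z_i|||\le D_z\sqrt{\frac{t-i}L},\qquad|||p_t-A^{a_t-a_i}p_i|||\le D_p\sqrt{\frac{t-i}L}.$$

Put $M_z=|||z_j|||+D_z$ and $M_p=|||p_j|||+D_p$. These numbers bound $|||z_k|||$ and $|||p_k|||$ throughout the window. We claim that

$$D_z\le M_p+\varepsilon M_z,\qquad D_p\le\varepsilon M_z. \tag{15}$$

For the first inequality, unroll (13) over a subinterval ending at $t$. Apply Proposition 3 with

$$x_k=p_k,\qquad R_{k,i}=A^{a_k-a_i},\qquad T_k=\mathcal A^{t-1-k}Y(s_k)\Lambda .$$

Clearly $\|T_k\|\le\gamma_0$. If $k-i=2^l-1$, choose a packet $\mathcal P\subset\{i,\dots,k-1\}$ satisfying (11). Its count $\xi_{\mathcal P}$ is independent of all entries of the spacing outside $\mathcal P$, so

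$$\mathbb E_i[T_kR_{k,i}]=\mathcal A^{t-1-k}\ \mathbb E_i\big[Y(s_k)A^{a_k-a_i-\xi_{\mathcal P}}\big]\ \Lambda\,\mathbb E\big[A^{\xi_{\mathcal P}}\big].$$

By (11), (12) and the spectral theorem for $V$, this has norm at most $\gamma_l$. The middle term of (13) therefore contributes at most $M_p$ to $D_z$. The last term contributes at most $16\alpha\kappa LM_z\le\varepsilon M_z$, by the triangle inequality.

For the second inequality, unroll (14). By (12), pathwise,

$$\Big\|\sum_kA^{a_t-a_k}\Lambda ZFz_k\Big\|\le\Big\|\sum_kV^{-a_k}(I-V)^{1/2}ZFz_k\Big\| .$$

The terms on the right no longer involve the future count $a_t$. Apply Proposition 3 with

$$x_k=z_k,\qquad R_{k,i}=\mathcal A^{k-i},\qquad T_k=V^{-a_k}(I-V)^{1/2}ZF .$$

Its hypotheses on $T_k$ follow from (11), $\|ZF\|\le3$, and the factorization $\mathbb E_iV^{-a_k}=\mathbb E_i[V^{-(a_k-\xi_{\mathcal P})}]\,\mathbb E[V^{-\xi_{\mathcal P}}]$. This proves (15).

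*Contraction over the window.* Let

$$\omega_j=\max\{|||u_j|||,\ 8\,|||v_j|||,\ 32\,|||p_j|||\}.$$

By (15), $(1-2\varepsilon)M_z\le|||z_j|||+|||p_j|||\le\frac{19}{16}\omega_j$. Hence

$$M_z\le2\omega_j,\qquad D_p\le\omega_j/128,\qquad D_z\le3\omega_j/64 .$$

Since $\rho^L\le1/4$, it follows that

$$32\,|||p_{j+L}|||\le\tfrac14\omega_j+32D_p\le\tfrac12\omega_j,\qquad 8\,|||v_{j+L}|||\le\tfrac14\omega_j+8D_z\le\tfrac58\omega_j .$$

Throughout the window we also have

$$|||g_k-u_k|||\le|||v_k|||+2\,|||p_k|||\le\big(\tfrac18+\tfrac3{64}+\tfrac1{16}+\tfrac1{64}\big)\omega_j=\tfrac14\omega_j .$$

Because $u_{k+1}=(1-\alpha)u_k-\alpha(g_k-u_k)$ and $\alpha L\le1/256$, this gives

$$|||u_{j+L}|||\le\big(\tfrac14+\tfrac34(1-\alpha)^L\big)\omega_j\le(1-\alpha L/2)\,\omega_j .$$

Thus $\omega_{j+L}\le(1-\alpha L/2)\omega_j\le(1-\alpha/2)^L\omega_j$.

Iterate this over consecutive windows, for each vector of a basis of initial values. The change of variables and the fewer than $L$ leftover cycles are absorbed in $\Gamma$. ∎

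### One Sequence for All Problems

The random choice has to be made only once.

**Proposition 5.** *There are an absolute constant $c>0$ and a spacing with $r_k=1$ and $s_k\in\{0,1\}$ that have the following property. For all dimensions $n,m$, all twice continuously differentiable $G,f$, every KKT point satisfying (2), and every*

$$0<\alpha\le\frac{c\,\delta}{\kappa\,\ln^4(2/\delta)},$$

*the choice $H_*=H(1)/\alpha$ gives $\sigma\le1-\alpha/4$. Moreover, the nonlinear iteration (1) converges from all sufficiently close starting points, with R-factor at most $1-\alpha/4$ per cycle. Almost every realization of (10) is such a spacing.*

**Proof.** Since $L\le3/\delta$ and $\beta=\mathcal O(\ln^2(2/\delta))$, we can choose $c$ so that Proposition 4 applies. Fix the dimensions. Let $\Theta$ be the set of triples $(J^{(0)},J^{(1)},\alpha)$ arising from admissible problems, where $J^{(s)}$ is the cycle Jacobian for $s_k=s$.

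Fix a triple. By Proposition 4, we can choose $\ell$ such that the block products $\Phi_i=J_{(i+1)\ell-1}\cdots J_{i\ell}$ satisfy

$$\mathbb E_{i\ell}\|\Phi_i\|\le\eta\equiv\tfrac12(1-2\alpha/5)^\ell .$$

With $\pi_i=\|\Phi_i\|+\eta$, we get $\mathbb E[\pi_0\cdots\pi_{i-1}]\le(1-2\alpha/5)^{i\ell}$. The series $\sum_i\pi_0\cdots\pi_{i-1}(1-\alpha/3)^{-i\ell}$ therefore has finite expectation. So, almost surely,

$$\pi_0\cdots\pi_{i-1}=\mathcal O\big((1-\alpha/3)^{i\ell}\big). \tag{16}$$

There are at most $2^\ell$ possible blocks. Hence the triple has a neighborhood in which every block product changes by at most $\eta/2$ and the step parameter satisfies $\alpha'\le4\alpha/3$.

Consider any problem whose triple lies in this neighborhood. Its finitely many nonlinear block maps are continuously differentiable and fix the KKT point. In a small ball, their linearization errors are at most $\eta/2$ times the distance to that point. Inside this ball, block $i$ thus multiplies the distance by at most $\pi_i$.

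If (16) holds, iterates that start close enough are in the ball at the start of every block. They converge with R-factor at most $1-\alpha/3\le1-\alpha'/4$, and the same bound holds for $\sigma$.

As a subset of a Euclidean space, $\Theta$ is covered by countably many such neighborhoods. Discarding the corresponding null sets, for all dimensions, completes the proof. ∎

With $r_k=1$, an adjoint mode of modulus $\rho$ that is decoupled from the design forces $\sigma\ge\rho$. For bounded $\kappa$, the worst-case rate in Proposition 5 is therefore optimal up to a constant and the logarithmic factor.

## 5 A Scalar Test Problem

It is suggested in [7] that two coupled steps per design step may help, since they make alternating modes monotone, with a caveat about complex eigenvalues. This remedy can do harm even for a real spectrum. Take

$$G(y,u)=-\rho y+(1+\rho)u,\qquad f(y,u)=\tfrac12(y^2+u^2),$$

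so that $Z=Q=C=\kappa=1$, $S=0$ and $H(1)=2$. Let $s_k=0$.

For $r_k=1$ and $H_*=1/\delta$, the characteristic equation is

$$(\lambda-\rho)(\lambda+\rho)^2+\delta(1+\rho)^2\lambda=0 .$$

As $\delta\to0$, one root is $1-2\delta+\mathcal O(\delta^2)$. The other two satisfy $(\lambda+\rho)^2/\delta\to-2$, so they are complex conjugates. The product of all three roots is $\rho^3$, and hence $\sigma=1-\delta/2+\mathcal O(\delta^2)$. The retardation tends to 2.

For $r_k=2$, eliminating $e$ and $v$ from (3) shows that every solution $\lambda\ne\rho^2$ of

$$(\lambda-1)H_*+2+\frac{\rho^2(1-\lambda)}{\lambda-\rho^2}-\frac{2\rho(1+\rho)\lambda(1-\lambda)}{(\lambda-\rho^2)^2}=0$$

is an eigenvalue. The left side equals 2 at $\lambda=1$. Now let $\delta\le1/10$ and $\lambda=1-4\delta^2$, so that $1.5\,\delta\le\lambda-\rho^2\le2\delta$. The first fraction is then below $0.3$ and the second exceeds $3$, so the left side is negative.

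Hence $\sigma>1-4\delta^2$ for every $H_*>0$. Repeating the coupled step has raised the retardation from about 2 to more than $1/(4\delta)$.

## 6 Summary and Outlook

For a constant preconditioner and bounded $\kappa$, every fixed periodic spacing in (1) has worst-case retardation of exact order $1/(1-\rho)$. Inserting single normal steps according to one fixed aperiodic pattern reduces this to $\mathcal O(\ln^4(2/(1-\rho)))$. The solver and its adjoint are unchanged, and the design is updated at least every second solver step.

These results are local and asymptotic. Our constants are large, and we have made no numerical tests. The multiplier $\alpha$ requires bounds on $\rho$ and $\kappa$, and the transient behavior and the region of convergence depend on the problem. The lower bound concerns periods fixed independently of $\rho$, and it does not cover varying preconditioners or filtered gradients. We do not know whether some fixed spacing with bounded cycles removes the logarithms altogether.
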